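# Dependence Created by the Iterative PARFUM Algorithm

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The iterative PARFUM algorithm is studied on finite tables, starting from a strictly positive distribution under which the variables are independent. Iterative proportional fitting preserves this independence, and we determine how far PARFUM can depart from it. For two margins the mutual information of the limit is less than one bit, whatever the number of bins, and this bound is best possible. For three or more margins with $K\ge4$ bins each, targets and starts are constructed for which the mutual information of two variables exceeds $\log(K-2)$, the largest possible value being $\log K$. For a fixed common target in which the median is specified, the total dependence can grow linearly with the number of margins. The lower bounds are worst case results and use very small starting probabilities.

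KEYWORDS

Probabilistic inversion, PARFUM, EM algorithm, iterative proportional fitting, minimal information, mutual information.

## 1 Introduction

A feasible probabilistic inversion problem usually has many solutions, so it matters which one an algorithm selects. Du, Kurowicka and Cooke [1] compare two algorithms. Iterative proportional fitting (IPF) selects the solution which is minimally informative with respect to the start. For iterative PARFUM they show that the relative information of successive iterates tends to zero, and that a limit is feasible if the problem is. In their dispersion example the two solutions have almost equal relative information, 0.8219 against 0.8166. They also use PARFUM to make variables approximately independent.

We ask whether the guarantee of feasibility can be strengthened to approximate minimality in the simplest case, where the variables are independent from the outset.

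### 1.1 The algorithm

Each of the variables $X_1,\dots,X_M$ takes finitely many values, called *bins*. In applications these are interquantile intervals. A *table* is a probability distribution $p$ on the product $\mathcal X$ of the sets of bins, and $p_m$ is its $m$-th margin. Strictly positive *targets* $a_1,\dots,a_M$ are given, and $p$ is *feasible* if $p_m=a_m$ for all $m$. We write $I(q|p)=\sum q\log(q/p)$ for relative information and $H$ for entropy, with natural logarithms.

For a table with positive margins put

$$r^p_m(i)=\frac{a_m(i)}{p_m(i)},\qquad g^p(x)=\frac1M\sum_{m=1}^M r^p_m(x_m).$$

The I-projection of $p$ on the $m$-th constraint is $p(x)r_m^p(x_m)$. IPF applies these projections in turn. PARFUM averages them:

$$p^{(n+1)}=p^{(n)}\,g^{p^{(n)}}. \tag{1}$$

From a strictly positive start the iterates converge to a feasible table $p^\infty$ (Proposition 1).

### 1.2 Independent starts

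**Definition 1** *An* independent start *is a strictly positive table $p^{(0)}=u_1\otimes\dots\otimes u_M$. The* dependence *of a feasible table $p$ is $D(p)=I(p\,|\,a_1\otimes\dots\otimes a_M)$.*

From an independent start IPF reaches $a_1\otimes\dots\otimes a_M$ in one cycle. For every feasible $p$,

$$I(p|p^{(0)})=D(p)+\sum_m I(a_m|u_m).$$

Hence $D(p^\infty)$ is exactly the information which PARFUM adds beyond the minimum. For $M=2$ it is the mutual information. Feasibility alone gives

$$D(p)=\sum_m H(a_m)-H(p)\le\sum_m H(a_m)-\max_m H(a_m). \tag{2}$$

We show that for two margins $D(p^\infty)<\log 2$, and that this constant is sharp. For three margins, suitable targets and starts come arbitrarily close to equality in (2), with a right hand side as large as we please. Thus two variables which PARFUM alone can never couple by more than one bit may become almost functions of each other when a third, independent, variable is fitted along with them.

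### 1.3 Organization of the paper

Section 2 reviews existing results and section 3 treats two margins. Section 4 describes the algorithm when some starting probabilities are very small. Section 5 uses this description to prove the lower bounds, and section 6 concludes. The longest proof is in the Appendix.

## 2 Existing results

**Convergence** Iteration (1) is an instance of the EM algorithm for nonnegative linear systems, whose convergence is known [2, 3]. Averages of I-projections are treated in [4]. We recall the argument because its main inequality is needed later. Let

$$F(p)=\frac1M\sum_m I(a_m|p_m).$$

Call $q$ a *fixed point* if it has positive margins and $g^q=1$ on its support. Feasible tables are fixed points. Fixed points, and iterates with $n\geq1$, have $m$-th margin at least $a_m/M$. For these tables $g$ is therefore at most $M$ and bounded away from zero, and $\log g$ is a Lipschitz function of the margins.

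**Proposition 1** *If $q$ is a fixed point and $p$ has positive margins, then*

$$\sum_x q(x)\log g^p(x)\ge F(p)-F(q). \tag{3}$$

*From a strictly positive start the iterates converge to a strictly positive feasible table.*

**Proof.** On the support of $q$ the numbers $r_m^q(x_m)/M$ sum to one. Jensen's inequality gives

$$\log g^p(x)\ge\frac1M\sum_m r_m^q(x_m)\log\frac{q_m(x_m)}{p_m(x_m)},$$

and summing against $q$ yields (3). For feasible $q$ it follows that $I(q|p^{(n)})-I(q|p^{(n+1)})\ge F(p^{(n)})$. Taking $q=a_1\otimes\dots\otimes a_M$ shows that $F(p^{(n)})\to0$ and that the iterates stay away from zero. Taking for $q$ an accumulation point then shows that $I(q|p^{(n)})$ decreases to zero. $\square$

**The limit** For IPF the limit is the I-projection of the start [5]. Byrne and Lee [6, section 11.2] note that they have no corresponding characterization for EM. We know of no earlier bound on the dependence created from an independent start, other than (2).

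**Small starting values** Gradient flows for diagonal linear networks with vanishing initialization pass through a sequence of constrained minimizers, while a dual variable moves piecewise linearly [7, 8]. Section 4 adapts this idea to (1). In those flows the final point minimizes a fixed potential subject to the constraints. Here the logarithm of an average is not a sum of functions of single variables, so each stage of the trajectory can leave an interaction behind. Our examples accumulate these interactions.

## 3 Two margins

**Theorem 1** *Let $M=2$. For any numbers of bins, any positive targets and any independent start,*

$$\sum_{i,j}\frac{p^\infty(i,j)^2}{a_1(i)a_2(j)}<2\qquad\text{and}\qquad D(p^\infty)<\log2 .$$

*Moreover $D(p^\infty)>0$ unless $u_1=a_1$ or $u_2=a_2$.*

**Proof.** Number the bins from 1 so that $\lambda_i=u_1(i)/a_1(i)$ and $\mu_j=u_2(j)/a_2(j)$ are nondecreasing. Put

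$$h_n=\frac{p^{(n)}}{a_1\otimes a_2},\qquad \rho_n=\frac{p^{(n)}_1}{a_1},\qquad \sigma_n=\frac{p_2^{(n)}}{a_2}.$$

Then $h_0(i,j)=\lambda_i\mu_j$, $h_1(i,j)=(\lambda_i+\mu_j)/2$, and

$$h_{n+1}(i,j)=h_n(i,j)\,\frac{\rho_n(i)^{-1}+\sigma_n(j)^{-1}}2 .$$

We show by induction that $\rho_n$ and $\sigma_n$ are nondecreasing and that $h_n$ is reverse regular in the sense of [9]:

$$h_n(i,j)\,h_n(i',j')\le h_n(i,j')\,h_n(i',j)\qquad(i<i',\ j<j'). \tag{4}$$

This is clear for $n=0$. The identity

$$(r+c)(r'+c')-(r+c')(r'+c)=-(r-r')(c-c') \tag{5}$$

shows that the updating factor satisfies (4), and hence so does $h_{n+1}$. Further,

$$\rho_{n+1}(i)=\tfrac12+\tfrac12\,\rho_n(i)\,E_{p^{(n)}}\!\left[\sigma_n(X_2)^{-1}\mid X_1=i\right].$$

By (4) the conditional law of $X_2$ decreases stochastically with $i$. Since $\sigma_n^{-1}$ is nonincreasing, the conditional expectation is nondecreasing in $i$. So $\rho_{n+1}$ is nondecreasing, and likewise $\sigma_{n+1}$.

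Every updating factor is thus nonincreasing in both indices. For $n\ge1$ we may write $h_n(i,j)=(\lambda_i+\mu_j)\Phi_n(i,j)$, with $\Phi_n$ positive and nonincreasing in both indices. Then

$$h_n(i,j)\le\lambda_i\Phi_n(i,1)+\mu_j\Phi_n(1,j)\le h_n(i,1)+h_n(1,j).$$

The limit $h$ satisfies $h(i,j)\le h(i,1)+h(1,j)$, strictly at $(1,1)$. Integrating against the feasible table $p^\infty$, we get

$$\sum_{i,j}p^\infty(i,j)h(i,j)<\sum_i a_1(i)h(i,1)+\sum_j a_2(j)h(1,j)=2 .$$

Jensen's inequality gives $D(p^\infty)=\sum p^\infty\log h<\log2$.

If neither $\lambda$ nor $\mu$ is constant, (5) shows that some odds ratio of $h_1$ is less than one. Later factors cannot increase it, so $p^\infty$ is not a product. $\square$

**Remark 1** *Suppose the bins are grouped into classes on which the ratios $u_m/a_m$ are constant. Then $p^{(n)}/(a_1\otimes\dots\otimes a_M)$ depends only on the classes, and the table of classes itself follows (1). So an example remains valid, with the same dependence, when its bins are subdivided.*

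**Example 1** Take $a_1=a_2=(\frac12,\frac12)$ and $u_1=u_2=(\varepsilon,1-\varepsilon)$. The odds ratio of $p^{(1)}$ is $4\varepsilon(1-\varepsilon)$, and that of $p^\infty$ is no larger. For $\varepsilon=0.01$ the limit has correlation below $-0.66$. As $\varepsilon\to0$ it becomes antidiagonal, so both constants in Theorem 1 are sharp. By Remark 1 they are also sharp for the target $(0.05,0.45,0.45,0.05)$ used in [1].

## 4 Small starting probabilities

Let $s_m$ be a function on the bins of $X_m$ with minimum zero. We consider the independent starts

$$u_m(i)\propto a_m(i)\,e^{-Ls_m(i)},\qquad L\to\infty, \tag{6}$$

and write $p_L^\infty$ for their limits. After one step $\log p^{(1)}=LW_0+O(1)$, where

$$W_0(x)=-\sum_m s_m(x_m)+\max_m s_m(x_m). \tag{7}$$

Call $A\subset\mathcal X$ *covering* if every bin of every variable occurs in some cell of $A$. Let $F_A$ be the minimum of $F$ over tables supported in a covering set $A$. By strict convexity all minimizers $q$ have the same margins, so $g^A:=g^q$ is well defined. A table $q$ on $A$ is a minimizer if and only if it is a fixed point with $g^q\le1$ on $A$; these are the Kuhn–Tucker conditions.

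**Definition 2 (Limit process)** *Start from (7). Given $W_j\le0$, let $A_j=\{W_j=0\}$. If $F_{A_j}=0$, stop and call $A_j$ the* terminal set. *Otherwise let $T_j$ be the largest $T$ for which $W_j+T\log g^{A_j}\le0$, and put*

$$W_{j+1}=W_j+T_j\log g^{A_j}.$$

*We call this step a* phase *of duration $T_j$.*

The process is well defined. The set $A_0$ is covering. If $F_{A_j}>0$, then $g^{A_j}$ exceeds one somewhere, but not on $A_j$, so $0<T_j<\infty$. The set $A_{j+1}$ contains the support of a minimizer for $A_j$ and a cell where $g^{A_j}>1$. It is therefore covering, and $F_{A_{j+1}}<F_{A_j}$. Hence the process stops after finitely many phases.

**Proposition 2** *Every accumulation point of $p_L^\infty$ as $L\to\infty$ is a feasible table supported in the terminal set.*

**Proof.** Let $\|p-q\|$ be the Euclidean distance between the lists of margins. Constants below do not depend on $L$. If $q$ is a minimizer for $A$, strong convexity of $F$ in the margins gives a constant $c>0$ with

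$$F(p)-F(q)\ge1-\sum_x p(x)g^q(x)+c\|p-q\|^2\ge c\|p-q\|^2-Mp(A^c). \tag{8}$$

**Step 1.** We find iteration numbers $n_j$, depending on $L$, such that $\log p^{(n_j)}=LW_j+o(L)$. Take $n_0=1$. Given $n_j$, write $A=A_j$, let $q$ be a minimizer for $A$, and fix $0<T<T_j$. For some $\gamma>0$ we have $W_j+\tau\log g^A\le-2\gamma$ outside $A$, for all $\tau\in[0,T]$.

Let $\nu$ be the first $n\ge n_j$ at which either $n\ge n_j+TL$, or $p^{(n)}(x)>e^{-\gamma L}$ for some $x\notin A$. By (8) and (3),

$$c\sum_{n_j\le n<\nu}\|p^{(n)}-q\|^2\le\sum_x q(x)\log\frac{p^{(\nu)}(x)}{p^{(n_j)}(x)}+o(1)\le-\sum_xq(x)\log p^{(n_j)}(x)+o(1)=o(L).$$

There are $O(L)$ terms, so by the Cauchy–Schwarz inequality the sum of the distances is also $o(L)$. Therefore

$$\log p^{(\nu)}=LW_j+(\nu-n_j)\log g^A+o(L).$$

For large $L$ this rules out the second alternative, so $\nu=n_j+\lceil TL\rceil$. The increments of $\log p^{(n)}$ are bounded. Letting $T\uparrow T_j$ proves the claim with $n_{j+1}=n_j+\lceil T_jL\rceil$.

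**Step 2.** Let $A_J$ be terminal and let $q$ be a feasible table supported in it. By (3),

$$\sum_{n\ge n_J}F(p^{(n)})\le-\sum_xq(x)\log p^{(n_J)}(x)=o(L).$$

The function $g^p-1$ is a sum of functions of single variables, so it has the same mean under $q$ and $p_L^\infty$. For the iterates, (8) with $A=\mathcal X$ gives

$$|g^p-1-\log g^p|\le C(g^p-1)^2\le C'F(p).$$

Consequently, uniformly in $n\ge n_J$,

$$\sum_x(p^\infty_L-q)(x)\log p^{(n)}(x)=L\sum_xp^\infty_L(x)W_J(x)+o(L).$$

As $n\to\infty$ the left side has a limit which is at least $-H(p_L^\infty)\ge-\log|\mathcal X|$. Hence $\sum p^\infty_LW_J\to0$. Since $W_J<0$ outside $A_J$, the result follows. $\square$

## 5 Three or more margins

### 5.1 Complete dependence

Fix $k\ge2$ and $0<\delta\le1/(20k^3)$. Put

$$w_0=w_k=1,\qquad w_1=\dots=w_{k-1}=2,\qquad\alpha=\frac{1-\delta}{2k},\qquad\beta=\frac\delta k .$$

On the bins $0,\dots,k+1$ define

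$$a_1=a_2=(\alpha w_0,\dots,\alpha w_k,\ \delta),\qquad a_3=(\beta w_0,\dots,\beta w_k,\ 1-2\delta). \tag{9}$$

**Theorem 2** *Let $M\ge3$, let $a_1,a_2,a_3$ be given by (9), and let the other targets be arbitrary. There are numbers $0=s(0)<s(1)<\dots<s(k+1)$ with the following property. Take $s_1=s_2=s_3=s$ in (6), and $s_m=0$ for $m>3$. Then, with $p_L^\infty$-probability tending to one, $(X_1,X_2,X_3)$ is a permutation of $(i,\,k-i,\,k+1)$ for some $0\le i\le k$. In particular*

$$\lim_{L\to\infty}p^\infty_L(X_1+X_2=k)=1-2\delta .$$

**Proof.** In Appendix.

In the construction the bins acquire mass one at a time. Each new bin forces the others to be paired anew, and this lowers odds ratios involving the next bin. In the end only one pairing survives.

**Corollary 1** *Each of the following occurs for suitable targets and a suitable independent start.*

1. *For given $M\ge3$ and $K\ge4$, every variable has $K$ bins and the mutual information of $X_1$ and $X_2$ under $p^\infty$ exceeds $\log(K-2)$.*
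2. *For $M=3$ and given $K\ge4$ and $\eta>0$, in addition to 1, $D(p^\infty)$ is within $\eta$ of the upper bound (2).*
3. *For $M=3$, a given two-way table $\theta$ and $\eta>0$, the law of $(\varphi(X_1),\psi(X_2))$ under $p^\infty$ is within $\eta$ of $\theta$ in total variation, for some groupings $\varphi,\psi$ of the bins.*

**Proof.** Take $k=K-2$. Let $L\to\infty$ and then $\delta\to0$. The law of $(X_1,X_2)$ tends to the one with $X_2=k-X_1$ and $P(X_1=i)=w_i/2k$. Its mutual information is $\log k+k^{-1}\log2$. For $M=3$ the bound (2) tends to the same number, since $H(a_3)\to0$, and $D(p^\infty)$ lies between the mutual information and this bound. This gives 1 and 2.

For 3, take $k$ large and distribute the indices $0,\dots,k$ over the cells of $\theta$, approximately in proportion to their probabilities. Let $(\varphi(i),\psi(k-i))$ be the cell assigned to $i$. $\square$

The last argument is the usual approximation of a copula by shuffles [10].

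**Remark 2** *Unequal targets are not needed for unbounded dependence. For $\delta=1/(20k^3)$ all probabilities in (9) are multiples of $1/K$, where $K=40k^4$. By Remark 1 and Fano's inequality, three uniform targets on $K$ bins then admit an independent start with $D(p^\infty)\ge\frac14\log K-O(1)$.*

### 5.2 Many margins with a fixed target

**Theorem 3** *Suppose that all $M$ targets equal $a$, and that the bins of $a$ can be grouped into $G\ge2$ classes of probability $1/G$. Then the supremum over independent starts satisfies*

$$\Big\lfloor\frac MG\Big\rfloor\log\frac{G^G}{G!}\ \le\ \sup D(p^\infty)\ \le\ (M-1)H(a).$$

**Proof.** The upper bound is (2). For the lower bound we may, by Remark 1, take $a$ uniform on $\{0,\dots,G-1\}$. Form $N=\lfloor M/G\rfloor$ groups of $G$ variables. In group $l=0,\dots,N-1$ put $s_m(0)=0$ and $s_m(i)=(G+1)^{lG+i}$ for $i\ge1$. For the remaining variables put $s_m=0$.

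Let $n_{li}(x)$ be the number of variables of group $l$ in bin $i$. The limit process is symmetric within each group, and $r_m=1$ for the remaining variables. Hence every $g^{A_j}$ is an affine function of the counts $n_{li}$. So is $\sum_ms_m(x_m)$. The terminal function is

$$W(x)=-\sum_ms_m(x_m)+\max_ms_m(x_m)+\sum_jT_j\log g^{A_j}(x).$$

Let $x^*$ be a cell with all counts equal to one, and let $q$ be a feasible table on the terminal set. Every count has mean one under $q$, and the second term of $W$ is largest at $x^*$. Jensen's inequality gives

$$0=E_qW\le W(x^*)\le0 .$$

Equality forces the second term, and each $g^{A_j}$, to take the same value on the support of $q$ as at $x^*$. As $W$ vanishes at all these cells, $\sum_m s_m(x_m)=\sum_m s_m(x_m^*)$ on the support. Reading this identity in base $G+1$ shows that all counts equal one.

Thus $q$ is supported on a set of product measure $(G!/G^G)^N$, and $D(q)\ge N\log(G^G/G!)$. Proposition 2 and continuity of $D$ finish the proof. $\square$

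For the target $(0.05,0.45,0.45,0.05)$ we may take $G=2$. The worst case then lies between $0.69\lfloor M/2\rfloor$ and $1.02(M-1)$.

## 6 Conclusions

For two margins and an independent start, PARFUM exceeds the minimal information by less than one bit, and no smaller constant is valid. For three margins its limit can be almost the most informative feasible table, although IPF solves the same problem in one cycle. So the feasibility guarantee of [1] cannot in general be supplemented by approximate minimality, even for independent starts.

Over all targets with at most $K$ bins, the largest dependence is of order $\log K$ for fixed $M\ge3$, and of order $M$ for fixed $K\ge2$. We have not determined whether it is of order $M\log K$ when both grow. Theorems 2 and 3 concern starts which are very far from the targets, and do not say how large the effect typically is in applications.

## Appendix

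We prove Theorem 2 by computing the limit process. Variables with $m>3$ do not enter (7). In every phase they are independent of the others and have $r_m=1$, so we omit them from the notation.

The phases are labelled $(n,t)$, in lexicographic order, with $0\le n\le k-1$ and $1\le t\le\lceil n/2\rceil+1$. We call $n$ the *stage*. Put $U=\{n+1,\dots,k+1\}$ and

$$P=\{0,\dots,t-1\},\qquad R=\{t,\dots,n-t\},\qquad Q=\{n-t+1,\dots,n\}.$$

The exception is the *last phase* of a stage, $t=\lceil n/2\rceil+1$, where $P=Q=\emptyset$ and $R=\{0,\dots,n\}$.

Let $\Gamma_{n,t}$ consist of the pairs $(i,j)\in\{0,\dots,n\}^2$ which satisfy one of the following:

- $i+j=n$;
- $i+j=n+1$ and $\min(i,j)<t$;
- $i+j=n-1$ and $\min(i,j)\ge t-1$.

This is a staircase from $(0,n)$ to $(n,0)$. At each *corner* $(i,j)$, where $i,j\ge1$ and $i+j=n+1$, it contains exactly one of $(i,j)$ and $(i-1,j-1)$.

**Proposition 3** *For each $(n,t)$ there are a fixed point $q$ and a function $v$, equal to $-e,0,e,d$ on $P,R,Q,U$ respectively, such that*

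$$g^q(x)=1+\frac{v(x_1)+v(x_2)+v(x_3)-d}M. \tag{10}$$

*Here $d>e>0$, except in the last phase, where $d>e=0$. In every cell of the support of $q$, one coordinate lies in $U$ and the other two form a pair in $\Gamma_{n,t}$.*

**Proof.**

**Step 1 (margins).** Minimize $\sum_{m=1}^3I(a_m|q_m)$ over probability vectors $q_1,q_2,q_3$ subject to

$$\sum_mq_m(U)=1,\qquad\sum_mq_m(P)=\sum_mq_m(Q).$$

The minimizer is positive and unique, so $q_1=q_2$. Lagrange multipliers give $a_m/q_m=c_m+v$, with $v$ of the stated form, $c_1=c_2$ and $c_m>|e|$. In the last phase we set $e=0$. For $i\le n$ write

$$y=\frac\alpha{c_1+v},\qquad z=\frac\beta{c_3+v},\qquad\pi=2y+z,$$

so that $q_1(i)=w_iy(i)$ and $q_3(i)=w_iz(i)$. These functions are constant on each of $P,R,Q$, and we use subscripts for their values. Outside the last phase the second constraint reads

$$(2t-1)\pi_P=2t\,\pi_Q, \tag{11}$$

whence $e>0$.

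Since $k\in U$, we have $\sum_ma_m(U)\ge1+1/k$. So $c_m+d\ge1+1/k$ for some $m$. Each function $c_m+v$ has mean one under $q_m$, so its minimum is at most one. It follows that $d+e\ge1/k$, and then that $c_m-e\le1$ for all $m$. In the last phase this gives $d>0$.

**Step 2 ($d>e$).** Suppose that $d\le e$ in a phase other than the last. Then $e\ge1/2k$, so $z\le\beta/e\le2\delta$ on $R\cup Q$. The first constraint gives

$$q_3(U^c)=2q_1(U)\ge\frac{2\alpha}{c_1+e}=2y_Q .$$

On the other hand, by (11),

$$q_3(P)=(2t-1)z_P=2y_Q+2t\,z_Q-2(2t-1)(y_P-y_Q).$$

Both $2tz_Q$ and $q_3(R\cup Q)$ are at most $4k\delta$. Hence $y_P-y_Q\le4k\delta$. But

$$y_P-y_Q=\frac{2e\alpha}{(c_1-e)(c_1+e)}\ge\frac{2e\alpha}{1+2e}\ge\frac\alpha{k+1}.$$

Thus $1-\delta\le8k^2(k+1)\delta\le12k^3\delta\le0.6$, a contradiction.

**Step 3 (pairs).** We define a symmetric $f\ge0$ on $\Gamma_{n,t}$ with row sums $w_i\pi(i)$, and hence total mass 2. In the last phase take $f=\pi_R$ throughout. Otherwise put $f(i,n-i)=2\pi_R$ for $i\in R$, and

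$$f(i,n-i)=(2i+1)\pi_P-2i\,\pi_Q\qquad(0\le i<t),$$

$$f(i+1,n-i)=(2i+2)\pi_Q-(2i+1)\pi_P\qquad(0\le i<t-1).$$

Extend by symmetry, and by zero elsewhere. Nonnegativity and the row sums follow from (11). Note that $v(i)+v(j)=0$ whenever $f(i,j)>0$.

Put $\zeta=z/\pi$. We claim that $\zeta(i)+\zeta(j)\le1$ whenever $f(i,j)>0$. If $c_3\ge c_1$, then $z\le y$ and $\zeta\le1/3$ everywhere.

If $c_3<c_1$, then $q_3(U)\ge q_1(U)$, because $a_3(U)\geq a_1(U)$. So $z\le y$ in some bin $i\le n$, which settles the last phase. In the other phases $z/y$ decreases with $v$, so $z_Q\le y_Q$ and $\zeta_Q\le1/3$. Next, $z_R\le2z_Q\le2y_R$ gives $\zeta_R\le1/2$. Finally $\pi_P\le2\pi_Q$ gives

$$1-\zeta_P=\frac{2y_P}{\pi_P}\ge\frac{y_Q}{\pi_Q}\ge\frac13 .$$

As $f$ pairs $R$ with $R$ and $P$ with $Q$, the claim follows.

**Step 4 (the table).** Draw $(i,j)$ from $f/2$. Assign $i$ and $j$, in this order, to the variables numbered

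- $(3,1)$ or $(3,2)$, each with probability $\zeta(i)/2$;
- $(1,3)$ or $(2,3)$, each with probability $\zeta(j)/2$;
- $(1,2)$ or $(2,1)$, each with probability $(1-\zeta(i)-\zeta(j))/2$.

Draw the remaining variable $X_m$ from $q_m$ conditioned on $U$. The resulting table $q$ has margins $q_m$. On its support $v(x_1)+v(x_2)+v(x_3)=d$, so $g^q$ is constant there. Since $g^q$ has mean one under $q$, the constant is one and (10) holds. $\square$

**Proof of Theorem 2.**

Regard $W$ as moving linearly during each phase. Put $V(i,j)=W(i,j,k+1)$ and $B=\{V=0\}$. We show by induction that the process runs through the phases $(n,t)$, with the factors (10), and that $B=\Gamma_{n,t}$ at the beginning of phase $(n,t)$. Initially $B=\{(0,0)\}=\Gamma_{0,1}$.

**Step 1 (reduction to pairs).** By the induction hypothesis $W$ is symmetric, and

$$V(i,j)=-s(i)-s(j)+\sum T\log\Big(1+\frac{v(i)+v(j)}M\Big), \tag{12}$$

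where the sum is over the phases so far and $T$ is the time spent in each. Every $v$ is nondecreasing and is constant on the current set $U$. So for $i\le j\le l$ we have $W(i,j,l)\le V(i,j)$, with equality if $l\in U$.

Suppose $B=\Gamma_{n,t}$. Then $A=\{W=0\}$ contains the support of the table $q$ of Proposition 3. The two smallest coordinates of any cell of $A$ form a pair in $\Gamma_{n,t}$. On this set $v(i)+v(j)\le0$, so $g^q\le1$ on $A$. Hence $g^A=g^q$. As $q$ is not feasible, a phase of positive duration follows. It ends when a new pair enters $B$.

**Step 2 (no crossing).** Let

$$\kappa(i,j)=V(i-1,j)+V(i,j-1)-V(i-1,j-1)-V(i,j).$$

By (12) and strict concavity of the logarithm, each phase adds a nonnegative amount to $\kappa(i,j)$. The amount is positive if $v(i)>v(i-1)$ and $v(j)>v(j-1)$.

In phase $(n,t)$ the function $v$ jumps at $t$, $n+1-t$ and $n+1$. In the last phase it jumps at $n+1$. As $t$ runs from 1 to $\lceil n/2\rceil$, the numbers $t$ and $n+1-t$ cover $1,\dots,n$. Therefore $\kappa>0$ on $\{1,\dots,N\}^2$, with $N=n$ throughout stage $n$, and with $N=n+1$ once its last phase has run for a positive time.

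Since $V\le0$, this has the following consequence.

(∗) *$B\cap\{0,\dots,N\}^2$ does not contain pairs $(i,j)$ and $(i',j')$ with $i<i'$ and $j<j'$.*

Indeed, for such pairs we would have $V(i,j')+V(i',j)>0$.

**Step 3 (phases other than the last).** The pair $(t-1,n-t)$ and its mirror image have $v(i)+v(j)<0$, and they leave $B$. All other pairs of $\Gamma_{n,t}$ have sum zero and stay. By (∗), the only pairs of $\{0,\dots,n\}^2$ which can enter are $(t,n+1-t)$ and its mirror image. Their sum is at least $e$, so they do enter after a finite time. We then have $B=\Gamma_{n,t+1}$, provided that no pair outside this square has entered.

The times just found, and the durations of the earlier stages, depend only on $s(0),\dots,s(n)$. Let $\tau_n$ be their total, up to the beginning of the last phase of stage $n$. Choose

$$s(n+1)>\max\{s(n),\ \tau_n\log M\}.$$

Since $g\le M$ and $s$ is increasing, every pair outside the square has $V<0$ up to time $\tau_n$. This supplies the proviso.

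**Step 4 (the last phase).** Now $V$ does not change on $\{0,\dots,n\}^2$, and it increases elsewhere. By (12), $V(i,j)<V(i,n+1)$ for $j>n+1$. So the first pairs to enter have largest coordinate $n+1$. Since $(0,n)\in B$, property (∗) allows only $(0,n+1)$ and its mirror image. Their time of entry depends only on $s(0),\dots,s(n+1)$, and at that time $B=\Gamma_{n+1,1}$. This completes the induction. Finally choose any $s(k+1)>s(k)$.

**Step 5 (the terminal set).** After stage $k-1$,

$$B=\{(i,j):i+j\in\{k-1,k\}\}.$$

Apply Step 4 of the proof of Proposition 3 with $f(i,k-i)=w_i/k$ and $\zeta=\delta$, giving the remaining variable the value $k+1$. This produces a feasible table supported in $\{W=0\}$, so the process stops.

Let $q$ be any feasible table on the terminal set. In each of its cells the two smallest coordinates have sum at most $k$, so at most one coordinate equals $k+1$. By (9) the expected number of such coordinates is one. Hence there is always exactly one. The expected sum of the other two is

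$$(2\alpha+\beta)\sum_{i=0}^k i\,w_i=k,$$

so this sum always equals $k$. In particular $X_1+X_2=k$ precisely when $X_3=k+1$, which has probability $1-2\delta$. The theorem now follows from Proposition 2. $\square$
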